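# Quadratic Lyapunov Functions for Uniformly Stable Time-Varying Systems, with the Sharp Constant $2n-1$

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear time-varying system is uniformly stable if some quadratic form, bounded above and below, does not increase along its solutions. The classical converse theorems produce such a form only under exponential stability, and in infinite dimensions the full converse is false. We prove the full converse in every finite dimension $n$. More precisely, any time-dependent norm that does not increase along solutions can be replaced by a Euclidean one with the same property, at a distortion of at most $2n-1$. The constant is optimal for every $n$ and does not depend on the horizon or on the regularity of the coefficients. The proof turns a hypothetical obstruction into a lossless selective state-space model (SSM) with $n-1$ states, and then separates that model's selection signal from its port input. We also show that knowledge of the future is necessary: already in the plane, the best condition number of a non-anticipative quadratic form can grow linearly with the horizon.

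## 1 Introduction

Fixing the token sequence of a selective SSM, or the switching signal of a switched linear system, leaves a linear time-varying (LTV) equation

$$\dot h(t)=A(t)h(t)\qquad\text{or}\qquad h_k=A_kh_{k-1}. \tag{1}$$

It is *uniformly stable* if its transition matrices satisfy $\|\Phi(t,s)\|\le M$ for all $t\ge s$. The textbook test (Rugh, 1996, Ch. 7) asks for a matrix function $Q$ and a constant $\kappa$ with

$$I\preceq Q(t)\preceq\kappa I,\qquad \dot Q+A^*Q+QA\preceq0. \tag{2}$$

**Does every uniformly stable system pass this test?** Equivalently, can a change of coordinates, bounded together with its inverse, always make the dynamics contractive? This is the time-varying, finite-dimensional form of Sz.-Nagy's similarity problem. We know of no earlier proof or counterexample for $n\ge2$.

Each of the usual constructions misses one requirement. The function $\sup_{\tau\ge t}\|\Phi(\tau,t)h\|^2$ is not quadratic. The form $\|\Phi(0,t)h\|^2$ need not be bounded above. The integral $\int_t^\infty\|\Phi(\tau,t)h\|^2d\tau$ may diverge. John's theorem rounds the first function to a quadratic form at each time, but the rounded forms can increase along solutions.

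One step of our method resembles an idea of Zubić and Scaramuzza (2026). They analyze selective SSMs by treating the signal that *selects* the coefficients and the signal that *drives* the state as independent, even when the two coincide in the model. A similar separation appears in the dual of problem (2). A certificate of infeasibility yields a lossless recurrence that is both selected and driven by the certificate. Once its selection is frozen, it is a passive linear system, and we can estimate its gain on other inputs. That estimate rules out the certificate.

| Existing ingredient | Added here |
|---|---|
| Quadratic converse theorems under exponential stability | The converse under uniform stability alone |
| Rounding of one norm with distortion $\sqrt n$ (John, 1948) | Order-preserving rounding of a chain of norms, with optimal distortion $2n-1$ |
| Separation of selection and port (Zubić and Scaramuzza, 2026) | An analogous step for dual certificates |
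| Impulse-response bound for time-invariant systems (Boyd and Doyle, 1987) | A time-varying version, used as a lemma |

*Table 1: Earlier tools and their role in this paper.*

The contributions are as follows.

1. **Monotone rounding.** Every Lyapunov norm is within a factor $2n-1$ of a Euclidean Lyapunov norm (Theorem 5.1).
2. **The converse theorem.** Uniform stability is equivalent to (2), and every $\kappa>(2n-1)^2M^2$ is attainable (Theorem 5.2).
3. **Optimality.** The factor $2n-1$ cannot be lowered (Theorem 5.3).
4. **The cost of non-anticipation.** If $Q$ may use only past coefficients, the optimal $\kappa$ is of order $L$ on a horizon of length $L$, in the worst case (Theorem 6.1).

**Reading guide.** Section 4 contains the two estimates behind the main results of Section 5. Sections 6 and 7 concern discrete recurrences. The main text gives short sketches, and Appendix A gives complete proofs.

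## 2 Related Work

### 2.1 Converse Lyapunov Theorems and Storage Functions

Quadratic converse theorems for exponentially stable LTV systems are classical (Kalman and Bertram, 1960; Anderson and Moore, 1969). Without decay, the classical converses give up either quadraticity or the upper bound (Hahn, 1967). In dissipativity theory (Willems, 1972), Morandin and Hinsen (2024) show that passive LTV systems have quadratic storages under minimal regularity, with jumps only downward. Zubić and Scaramuzza (2026) apply this to selective SSMs with frozen selection. These storages may be singular, and the uniformly positive definite $Q$ in the latter paper's input-to-state stability theorem is a hypothesis.

### 2.2 Similarity to Contractions

Foguel (1964) answered Sz.-Nagy's question by constructing a power-bounded Hilbert space operator that is not similar to a contraction. For one matrix, the Kreiss (1962) theorem bounds the similarity in terms of $n$ and $M$.

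The closest precedents for our argument are time-invariant. Paulsen (1984) characterizes similarity constants through matrix-valued analytic functions. Nikolski (2006) bounds the functional calculus of a power-bounded matrix by $O(nM)$ using rational interpolation. Boyd and Doyle (1987) bound the $\ell^1$ norm of an impulse response of order $r$ by $2r+1$ times the $\ell^2$ gain. Our proof follows a similar pattern without spectra or transfer functions. Its unitary realization step is standard (Dewilde and van der Veen, 1998).

Our lower bounds use diagonal generators on conditional bases, a known device (McCarthy and Schwartz, 1965; Baillon and Clément, 1991). Euclidean bases of the kind we need appear in Spijker et al. (2003) and Nikolski (2014).

### 2.3 Switched Systems and Online Rounding

A uniformly stable switched system has a common Lyapunov norm (Mason et al., 2022, Prop. 2.8), but generally no common quadratic one. Under exponential stability, quadratic forms depending on a finite part of the switching path suffice (Lee and Dullerud, 2006). Our results cover the marginal case. Online ellipsoidal rounding, with a distortion that depends on an aspect ratio, is studied by Makarychev et al. (2022). The planar counterexample of Nazarov et al. (2022) for matrix weights suggested that our estimate should fail for branching schedules, as Theorem 6.1 confirms.

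## 3 Preliminaries: Evolution Families and Storage

### 3.1 Notation

| Symbol | Meaning |
|---|---|
| $\mathbb K$ | $\mathbb R$ or $\mathbb C$ |
| $\mathbb T\subseteq\mathbb R$ | Any nonempty set of times |
| $\Vert\cdot\Vert$ | Euclidean norm, or the induced matrix norm |
| $\Vert\cdot\Vert_*$ | Sum of the singular values |
| $X^*$, $\preceq$ | Conjugate transpose, Loewner order |
| $\lvert G\rvert$ | Entrywise absolute value of $G$ |
| $H_k(G)$ | Hankel block $(G_{ml})_{m>k,\ l\le k}$ |

*Table 2: Notation.*

### 3.2 Lyapunov Norms and Quadratic Storage

**Definition 3.1 (Evolution family).** An evolution family consists of matrices $\Phi(t,s)\in\mathbb K^{n\times n}$, for $s\le t$ in $\mathbb T$, with $\Phi(t,t)=I$ and $\Phi(t,r)\Phi(r,s)=\Phi(t,s)$. Neither invertibility nor continuity is assumed.

**Definition 3.2 (Lyapunov norm, quadratic storage).** A family of norms $(N_t)$ is a *Lyapunov norm* if $N_t(\Phi(t,s)h)\le N_s(h)$ for all $h$ and $s\le t$. A family $Q(t)\succeq0$ is a *quadratic storage* if

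$$\Phi(t,s)^*Q(t)\Phi(t,s)\preceq Q(s)\qquad(s\le t).$$

If $\|\Phi(t,s)\|\le M$ for all $s\le t$, then

$$N_t(h)=\sup_{\tau\ge t}\|\Phi(\tau,t)h\| \tag{3}$$

is a Lyapunov norm with $\|h\|\le N_t(h)\le M\|h\|$.

## 4 Gain Bounds from Passivity

### 4.1 Absolute Gain of a Causal System

Taking entrywise absolute values can increase the norm of a matrix by a factor that grows with its size. For a causal system with few states, this factor stays bounded.

**Lemma 4.1 (Absolute gain).** For every finite lower triangular matrix $G$ over $\mathbb K$,

$$\big\||G|\big\|\le\max_m|G_{mm}|+2\max_k\|H_k(G)\|_*.$$

*Proof sketch.* We write a positive rank-one test matrix as an integral, over $[0,2]$, of nonnegative contractions supported on antidiagonal staircases. The strictly lower part of each staircase lies in a single Hankel block. See Appendix A.1.

When the Hankel blocks have rank one, this is a form of the weighted Hardy inequality (Muckenhoupt, 1972).

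### 4.2 Deposits and Withdrawals of Energy

The dual of the storage problem concerns a matrix-valued balance. Rank-one matrices are deposited and withdrawn, and the balance must remain positive semidefinite.

**Proposition 4.2 (Withdrawal bound).** Let $N_1\ge\dots\ge N_L$ be norms on $\mathbb K^n$. Take finitely many vectors $a_j$ and $v_i$, with dates $s_j,t_i\in\{1,\dots,L\}$, such that

$$\sum_{j:\,s_j\le t}a_ja_j^*\ \succeq\sum_{i:\,t_i\le t}v_iv_i^*\qquad(t=1,\dots,L). \tag{4}$$

Then

$$\sum_iN_{t_i}(v_i)^2\le(2n-1)^2\sum_jN_{s_j}(a_j)^2.$$

*Proof sketch.* Postponing each deposit until it is needed keeps the balance singular. Square roots of the successive balances then define a lossless system with $n-1$ states that maps deposits to withdrawals. We freeze its coefficients and apply Lemma 4.1, using the *norms* of the deposits as input. See Appendix A.2.

## 5 Quadratic Storage under Uniform Stability

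### 5.1 Rounding a Lyapunov Norm

**Theorem 5.1 (Monotone rounding).** Let $(N_t)$ be a Lyapunov norm for an evolution family on $\mathbb K^n$. There is a quadratic storage $Q$ with

$$N_t(h)^2\le h^*Q(t)h\le(2n-1)^2N_t(h)^2\qquad(t\in\mathbb T,\ h\in\mathbb K^n). \tag{5}$$

In particular, if $\|\Phi(t,s)\|\le M$ for $s\le t$, there is a quadratic storage with $I\preceq Q(t)\preceq(2n-1)^2M^2I$.

For $\Phi\equiv I$ this is a statement in convex geometry. Every increasing family of origin-symmetric convex bodies $K_t\subset\mathbb R^n$ admits an *increasing* family of ellipsoids with $E_t\subseteq K_t\subseteq(2n-1)E_t$.

*Proof sketch.* Compactness and a change of coordinates reduce the claim to finitely many times and $\Phi\equiv I$. If no storage exists, a separating hyperplane provides deposits and withdrawals that violate Proposition 4.2. See Appendix A.3.

**ML implication.** *For a fixed token sequence, a recurrence with bounded transition products is non-expansive in suitable time-dependent coordinates. The conditioning of those coordinates does not deteriorate with sequence length.*

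### 5.2 The Converse Lyapunov Theorem

**Theorem 5.2 (Quadratic converse).** Let $A\in L^1_{\rm loc}([0,\infty);\mathbb K^{n\times n})$. The following are equivalent for $\dot h=A(t)h$.

- **(a)** The system is uniformly stable.
- **(b)** Some function $V(t,h)$ is non-increasing along solutions and satisfies $k_1\|h\|^2\le V(t,h)\le k_2\|h\|^2$, with $k_1,k_2>0$.
- **(c)** Some locally absolutely continuous $Q$ satisfies (2), with the differential inequality holding almost everywhere.
- **(d)** There is a locally absolutely continuous $S$, with $S$ and $S^{-1}$ bounded, such that $z=Sh$ obeys $\dot z=(J(t)-R(t))z$, where $J=-J^*$ and $R\succeq0$.

If (a) holds with constant $M$, then (c) holds for every $\kappa>(2n-1)^2M^2$. If $A$ is also bounded, $\dot Q$ and $\dot S$ can be taken bounded.

*Proof sketch.* We sample the storage of Theorem 5.1 on a fine grid and interpolate along the flow. Then we take $S=Q^{1/2}$. See Appendix A.4.

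### 5.3 Optimality of the Constant

**Theorem 5.3 (Lower bounds).**

- **(a)** For every $n$ and every $0<D<2n-1$, some time-invariant system on $\mathbb K^n$ has a constant Lyapunov norm $N$ but no quadratic storage on $[0,\infty)$ with $N(h)^2\le h^*Q(t)h\le D^2N(h)^2$.
- **(b)** For every $\alpha\in(0,1)$ there are $M_\alpha,c_\alpha>0$ with the following property. In each dimension $n$, some time-invariant system is uniformly stable with constant $M_\alpha$, and all its quadratic storages with $I\preceq Q(t)\preceq\kappa I$ have $\kappa\ge c_\alpha n^{2\alpha}$.

Part (a) shows that (5) is optimal. Part (b) shows that the bound on $\kappa$ in Theorem 5.2 cannot be replaced by $C(M)n^p$ for any fixed $p<2$.

*Proof sketch.* We let the system forget its coordinates one at a time, on widely separated time scales. The time average of any storage is then nearly diagonal, and hence nearly invariant under sign changes. We choose a norm that is very sensitive to sign changes. See Appendix A.5.

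## 6 Constraints on Non-Anticipative Storage

Consider $h_k=A_{x_k}h_{k-1}$, with a selection signal $x$ taking values in a finite alphabet. A *non-anticipative storage with bound $\kappa$ on horizon $L$* assigns a matrix $Q_w$ to every word $w$ of length at most $L$, such that

$$I\preceq Q_w\preceq\kappa I,\qquad A_x^*Q_{wx}A_x\preceq Q_w$$

whenever the words involved have length at most $L$. It may therefore use the entire past of the selection signal.

**Theorem 6.1 (Cost of non-anticipation).** If all products, including the empty one, have norm at most $M$, then $\kappa=(L+1)M^2$ is attainable. For the pair

$$A_\pm=\begin{pmatrix}1&\pm\frac12\\0&\frac12\end{pmatrix},$$

every non-anticipative storage has $\kappa\ge1+L/4$. Yet each fixed infinite schedule of this pair has a quadratic storage with $I\preceq Q_k\preceq18I$.

*Proof sketch.* After seeing $Q_w$, an adversary picks the sign that increases the first diagonal entry of $Q_w^{-1}$. See Appendix A.6.

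**ML implication.** *A selective SSM can be stable for every token sequence and still have no uniformly conditioned quadratic certificate that is computed online.*

## 7 Consequences for Discrete Recurrences

### 7.1 Stationary Selection, Averaging, and Noise

**Corollary 7.1.** Write $\kappa_0=(2n-1)^2M^2$.

- **(a) Stationary selection.** Let $f$ be an invertible measure-preserving map of a probability space. Let $A(\omega)$ be measurable, with $\|A(f^{k-1}\omega)\cdots A(\omega)\|\le M$ almost surely for all $k\ge0$. Then some measurable $Q$ satisfies, almost surely,
$$I\preceq Q(\omega)\preceq\kappa_0I,\qquad A(\omega)^*Q(f\omega)A(\omega)\preceq Q(\omega).$$
In particular, constant and periodic systems have constant and periodic storages with this bound.
- **(b) Averaging.** Every sequence of row-stochastic $n\times n$ matrices, $n\ge2$, has a quadratic storage with
$$\operatorname{osc}(h)^2\le h^\top Q_kh\le(2n-3)^2\operatorname{osc}(h)^2,\qquad \operatorname{osc}(h)=\max_ih_i-\min_ih_i.$$
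- **(c) Maximal inequality.** Let $(A_k)$ be deterministic and uniformly stable with constant $M$. Let $h_k=A_kh_{k-1}+\xi_k$ and $h_0=0$, where the $\xi_k$ are square-integrable martingale differences. Then, for $\lambda>0$,
$$\Pr\Big(\sup_k\|h_k\|>\lambda\Big)\le\kappa_0\lambda^{-2}\sum_k\mathbb E\|\xi_k\|^2.$$

The proof is in Appendix A.7. For comparison with (b), averaging algorithms generally have no *common* quadratic Lyapunov function (Olshevsky and Tsitsiklis, 2008). The time-dependent weighted variances of Touri and Nedić (2014) can degenerate unless their weights are bounded below.

### 7.2 Limitations

**Fixed Euclidean overshoot.** The constant $2n-1$ is exact for general Lyapunov norms. For a fixed Euclidean bound $M$, we do not determine the exact growth of $\kappa$ in $n$.

**Unforced storage.** The theorems concern the homogeneous dynamics. They do not assert that $Q$ also certifies a prescribed input–output supply rate.

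## 8 Conclusion

In finite dimensions, the quadratic Lyapunov test for uniform stability is necessary as well as sufficient. Requiring Euclidean approximations to decrease along the dynamics raises John's constant from $\sqrt n$ to exactly $2n-1$. In the proof, this number bounds the absolute gain of a lossless system: one unit comes from its feedthrough, and two from each of its $n-1$ states. The resulting storage depends on the whole schedule, and in general it has to use the future.

## A Theoretical Proofs

### A.1 Proof of Lemma 4.1

The diagonal part of $|G|$ has norm $\max_m|G_{mm}|$. The remaining part has nonnegative entries. By continuity, it therefore suffices to prove

$$\sum_{m>l}|G_{ml}|\,y_mu_l\le2\max_k\|H_k(G)\|_* \tag{6}$$

for unit vectors $u,y$ with strictly positive entries.

**1. Decomposing the test matrix.** Partition $[0,1)$ into consecutive intervals $I_l$ of lengths $u_l^2$, and also into consecutive intervals $J_m$ of lengths $y_m^2$. For $\tau\in[0,2]$, set

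$$K_\tau(m,l)=\frac{\operatorname{Leb}\big(I_l\cap(\tau-J_m)\big)}{u_ly_m}\ge0.$$

Fubini's theorem gives $\int_0^2K_\tau(m,l)\,d\tau=y_mu_l$.

The entries of $K_\tau$ are the inner products between the orthonormal families $\mathbf 1_{I_l}/u_l$ and $\mathbf 1_{\tau-J_m}/y_m$ in $L^2(\mathbb R)$. Hence $\|K_\tau\|\le1$. Every matrix whose entries are dominated in modulus by those of $K_\tau$ is then a contraction as well.

**2. Locating the support.** Fix $\tau$. Suppose that $K_\tau(m,l)>0$ and $K_\tau(m',l')>0$, with $l<l'$. Choose $\zeta\in I_l$ and $\zeta'\in I_{l'}$ with $\tau-\zeta\in J_m$ and $\tau-\zeta'\in J_{m'}$. Since $\zeta<\zeta'$, we get $m\ge m'$.

Let $E$ be the set of pairs with $m>l$ and $K_\tau(m,l)>0$. If $E$ is nonempty, choose $(m',k)\in E$ with $k$ maximal. Every $(m,l)\in E$ has $l\le k$. It also has $m>k$: this is immediate if $l=k$, and otherwise $m\ge m'>k$. So $E$ lies in the block $H_k$.

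**3. Integrating.** Define $X_{ml}=K_\tau(m,l)G_{ml}/|G_{ml}|$ for $(m,l)\in E$ with $G_{ml}\ne0$, and set $X_{ml}=0$ elsewhere in that block. Then $\|X\|\le1$, so

$$\sum_{m>l}|G_{ml}|K_\tau(m,l)=\operatorname{tr}\big(X^*H_k(G)\big)\le\|H_k(G)\|_*.$$

If $E$ is empty, the left side is zero. Integration over $\tau\in[0,2]$ gives (6). ∎

### A.2 Proof of Proposition 4.2

**1. Keeping the balance singular.** We serve the withdrawals $v_iv_i^*$ in order of date, splitting deposits and withdrawals into fractions when necessary. We maintain a singular balance $Z\succeq0$, equal to the deposits used minus the withdrawals served. Initially $Z=0$.

Let $vv^*$ be the unserved remainder of the current withdrawal, and let $t$ be its date. There are two cases.

*Case 1: $Z\succeq vv^*$.* Perform a step with $b=0$ and $w=v$. The new balance $Z-ww^*$ lies between $0$ and $Z$, so it is singular.

*Case 2: $Z\not\succeq vv^*$.* Some deposit of date at most $t$ is not yet exhausted, since otherwise (4) would imply $Z-vv^*\succeq0$. Let $aa^*$ be the remainder of one such deposit. Consider

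$$Z+\alpha aa^*-\beta vv^*$$

as $(\alpha,\beta)$ moves along the segments from $(0,1)$ to $(1,1)$ and then to $(1,0)$. This matrix is positive semidefinite at the end of the path but not at the start. At the first point where it is positive semidefinite, it is singular by continuity. Perform the step $b=\sqrt\alpha\,a$, $w=\sqrt\beta\,v$ at that point. The remainders become $\sqrt{1-\alpha}\,a$ and $\sqrt{1-\beta}\,v$.

Each step exhausts a deposit or a withdrawal, so all withdrawals are served after finitely many steps. We obtain singular matrices $Z_m\succeq0$ with

$$Z_0=0,\qquad Z_m+w_mw_m^*=Z_{m-1}+b_mb_m^*. \tag{7}$$

Let $s(m)$ and $t(m)$ be the original dates of $b_m$ and $w_m$, with $s(m)=t(m)$ in Case 1. Then $s(l)\le t(l)\le t(m)$ for $l\le m$. Splitting preserves sums of squared norms, so

$$\sum_mN_{t(m)}(w_m)^2=\sum_iN_{t_i}(v_i)^2,\qquad \sum_mN_{s(m)}(b_m)^2\le\sum_jN_{s_j}(a_j)^2. \tag{8}$$

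**2. A lossless recurrence.** Factor $Z_m=F_mF_m^*$ with $F_m\in\mathbb K^{n\times(n-1)}$ and $F_0=0$. By (7), the square matrices $Y=[F_m\ \ w_m]$ and $Y'=[F_{m-1}\ \ b_m]$ satisfy $YY^*=Y'Y'^*$. Their polar decompositions give a unitary matrix $O_m$ over $\mathbb K$ with

$$[F_m\ \ w_m]=[F_{m-1}\ \ b_m]\,O_m. \tag{9}$$

**3. Separating selection from port.** Hold the matrices $O_m$ fixed. For an arbitrary scalar input $u$, define a row state $z_m\in\mathbb K^{1\times(n-1)}$ and a scalar output $y$ by

$$[z_m\ \ y_m]=[z_{m-1}\ \ u_m]\,O_m,\qquad z_0=0.$$

Then $y=Gu$ for a lower triangular matrix $G$. Summing the identities

$$\|z_m\|^2+|y_m|^2=\|z_{m-1}\|^2+|u_m|^2$$

gives $\|G\|\le1$. Each $H_k(G)$ is a contraction that factors through $z_k$, so $\|H_k(G)\|_*\le n-1$. By Lemma 4.1,

$$\big\||G|\big\|\le1+2(n-1)=2n-1. \tag{10}$$

**4. Returning to the vectors.** Each row of (9) is a trajectory of this scalar system. Hence $w_m=\sum_{l\le m}G_{ml}b_l$. The triangle inequality and the ordering of the norms give

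$$N_{t(m)}(w_m)\le\sum_{l\le m}|G_{ml}|\,N_{t(m)}(b_l)\le\sum_{l\le m}|G_{ml}|\,N_{s(l)}(b_l).$$

Square, sum over $m$, and apply (10) and (8). ∎

### A.3 Proof of Theorem 5.1

Put $D=2n-1$.

**1. Reduction to finitely many times.** For each $t$, the Hermitian matrices satisfying (5) form a compact set. Each storage inequality is a closed condition involving two times. By Tychonoff's theorem and the finite intersection property, it suffices to treat finite $\mathbb T$. Write $\mathbb T=\{1,\dots,L\}$ and $A_k=\Phi(k,k-1)$.

**2. Reduction to $\Phi\equiv I$.** Replace $A_k$ by $(A_k+\varepsilon I)/c_k$, where $c_k$ is the larger of $1$ and the norm of $A_k+\varepsilon I$ from $N_{k-1}$ to $N_k$. For small $\varepsilon>0$ these matrices are invertible and have the same Lyapunov norm. They converge to $A_k$ as $\varepsilon\to0$. Storages satisfying (5) have convergent subsequences, so it suffices to treat invertible $A_k$.

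In that case, the substitution $h\mapsto\Phi(k,1)h$ at time $k$ reduces the problem to $\Phi\equiv I$ and $N_1\ge\dots\ge N_L$. We must find a tuple satisfying (5) in the cone

$$\mathcal M=\{(Q_1,\dots,Q_L):Q_1\succeq\dots\succeq Q_L\succeq0\}.$$

**3. Reduction to finitely many vectors.** Let $\mathcal F\subset\mathbb K^n$ be finite and contain the standard basis. The tuples in $\mathcal M$ satisfying (5) for $h\in\mathcal F$ form a compact set, because their diagonal entries are bounded. By the finite intersection property, it suffices to show that each such set is nonempty.

**4. Separation.** Suppose that one of them is empty. Let $\mathcal S$ be the set of pairs of real arrays $(\xi,\eta)$, indexed by $k\le L$ and $h\in\mathcal F$, such that some $Q\in\mathcal M$ satisfies

$$\eta_{k,h}\le h^*Q_kh\le\xi_{k,h}\qquad\text{for all }k,h.$$

This is a convex cone. It is closed, since a bound on $\xi$ bounds $Q$. By assumption it omits the point $\xi_{k,h}=D^2N_k(h)^2$, $\eta_{k,h}=N_k(h)^2$. So there are real arrays $\lambda,\mu$ with $\lambda\cdot\xi-\mu\cdot\eta\ge0$ on $\mathcal S$ and

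$$D^2\sum_{k,h}\lambda_{k,h}N_k(h)^2<\sum_{k,h}\mu_{k,h}N_k(h)^2. \tag{11}$$

Taking $Q=0$ shows that $\mathcal S$ contains all pairs with $\xi\ge0\ge\eta$. Hence $\lambda,\mu\ge0$.

Next fix $t$ and $X\succeq0$. Take $Q_k=X$ for $k\le t$ and $Q_k=0$ for $k>t$, with $\xi_{k,h}=\eta_{k,h}=h^*Q_kh$. This gives $\sum_{k\le t}\sum_h(\lambda_{k,h}-\mu_{k,h})h^*Xh\ge0$. Since $X\succeq0$ is arbitrary,

$$\sum_{k\le t}\sum_h\lambda_{k,h}hh^*\succeq\sum_{k\le t}\sum_h\mu_{k,h}hh^*.$$

Thus the deposits $\sqrt{\lambda_{k,h}}\,h$ and the withdrawals $\sqrt{\mu_{k,h}}\,h$, each dated $k$, satisfy (4). Proposition 4.2 now contradicts (11). This proves (5), and the last assertion of the theorem follows by using the norm (3). ∎

### A.4 Proof of Theorem 5.2

**(a) ⇒ (c).** Let $Q_0$ be a storage from Theorem 5.1, with $I\preceq Q_0\preceq\kappa_0I$ and $\kappa_0=(2n-1)^2M^2$. The transition matrices are invertible, and $X(t)=\Phi(t,0)^*Q_0(t)\Phi(t,0)$ is non-increasing.

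Fix $\varepsilon>0$. Choose $0=t_0<t_1<\cdots\to\infty$ with $\int_{t_k}^{t_{k+1}}\|A\|\le\varepsilon$. By Grönwall's inequality, $\|\Phi(t,s)\|\le e^\varepsilon$ whenever $s,t$ lie in the same cell, in either order.

Let $\widetilde X$ interpolate the values $X(t_k)$ linearly, and set

$$Q(t)=e^{2\varepsilon}\Phi(0,t)^*\widetilde X(t)\Phi(0,t).$$

On $[t_k,t_{k+1}]$, this is a convex combination of the two matrices

$$e^{2\varepsilon}\Phi(t_j,t)^*Q_0(t_j)\Phi(t_j,t),\qquad j=k,k+1.$$

Both lie between $I$ and $e^{4\varepsilon}\kappa_0I$. Moreover, $Q$ is locally absolutely continuous, and almost everywhere

$$\dot Q+A^*Q+QA=e^{2\varepsilon}\Phi(0,t)^*\dot{\widetilde X}(t)\Phi(0,t)\preceq0. \tag{12}$$

This proves (c) with $\kappa=e^{4\varepsilon}\kappa_0$.

If $A$ is bounded, take cells of equal length. The middle expression in (12) is the difference of the two bounded matrices above, divided by that length. Hence $\dot Q$ is bounded.

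**(c) ⇒ (d).** Put $S=Q^{1/2}$. The square root is Lipschitz on $\{I\preceq Q\preceq\kappa I\}$. So $S$ is locally absolutely continuous, and $\dot S$ is bounded whenever $\dot Q$ is. The transformed coefficient $\widetilde A=\dot SS^{-1}+SAS^{-1}$ satisfies

$$S(\widetilde A+\widetilde A^*)S=\dot Q+A^*Q+QA\preceq0.$$

Take $J$ and $-R$ to be the skew-Hermitian and Hermitian parts of $\widetilde A$.

**(d) ⇒ (b).** Take $V(t,h)=\|S(t)h\|^2$.

**(b) ⇒ (a).** The bounds on $V$ give $\|\Phi(t,s)\|\le\sqrt{k_2/k_1}$ for $t\ge s$. ∎

### A.5 Proof of Theorem 5.3

**1. The system.** Consider $\dot h=-\Lambda h$, where $\Lambda=\operatorname{diag}(\rho,\rho^2,\dots,\rho^n)$ and $\rho>1$ is large. Let $\Pi_k$ keep the first $k$ coordinates and set the others to zero. The diagonal entries of $e^{-t\Lambda}$ are non-increasing and lie in $[0,1]$. Hence $e^{-t\Lambda}$ is a convex combination of $0,\Pi_1,\dots,\Pi_n$.

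**2. A lower bound for any norm.** Let $N$ be a norm, and suppose that a quadratic storage satisfies $N(h)^2\le h^*Q(t)h\le D^2N(h)^2$. The function $Q$ is measurable, because $e^{-t\Lambda}Q(t)e^{-t\Lambda}$ is monotone.

Let $P$ be a cluster point of $T^{-1}\int_0^TQ(t)\,dt$ as $T\to\infty$. It satisfies the same bounds. Averaging $e^{-\tau\Lambda}Q(t+\tau)e^{-\tau\Lambda}\preceq Q(t)$ over $t$ gives $e^{-\tau\Lambda}Pe^{-\tau\Lambda}\preceq P$ for every $\tau\ge0$. Hence $\Lambda P+P\Lambda\succeq0$. The $2\times2$ principal minors of this matrix show that, for $i\ne j$,

$$|P_{ij}|\le\frac{2\sqrt{\rho^i\rho^j}}{\rho^i+\rho^j}\sqrt{P_{ii}P_{jj}}\le2\rho^{-1/2}\sqrt{P_{ii}P_{jj}}.$$

Put $\delta=2(n-1)\rho^{-1/2}$, and assume $\delta<1$. Then

$$(1-\delta)\operatorname{diag}P\preceq P\preceq(1+\delta)\operatorname{diag}P.$$

With $\Sigma=\operatorname{diag}(1,-1,1,\dots)$, it follows that

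$$N(\Sigma h)^2\le(\Sigma h)^*P(\Sigma h)\le\frac{1+\delta}{1-\delta}\,h^*Ph\le\frac{1+\delta}{1-\delta}\,D^2N(h)^2. \tag{13}$$

**3. Part (a).** Take $N(h)=\max_k|h_1+\dots+h_k|$. Every $\Pi_k$ is a contraction for $N$, so $N$ is a Lyapunov norm by Step 1. For $h=(1,-2,2,-2,\dots)^\top$ we have $N(h)=1$ and $N(\Sigma h)=2n-1$. If $D<2n-1$, then (13) fails for large $\rho$.

**4. Part (b).** Take the inner-product norm

$$N(h)^2=\int_{-\pi}^{\pi}\Big|\sum_{k=1}^nh_ke^{ik\theta}\Big|^2\,|\tan(\theta/2)|^\alpha\,d\theta.$$

The weight has two power singularities, with exponents $\pm\alpha\in(-1,1)$, so it satisfies the $A_2$ condition on the circle. For such weights the Riesz projection is bounded on weighted $L^2$ (Hunt et al., 1973). Multiplication by $e^{ik\theta}$ is an isometry, so the $\Pi_k$ have norms at most some $M_\alpha$, independent of $k$ and $n$. By Step 1, the same bound holds for $e^{-t\Lambda}$.

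Take $h=(1,\dots,1)^\top$ and $p(\theta)=\sum_{k=1}^ne^{ik\theta}$. The estimate $|p(\theta)|\le\min(n,\pi/|\theta|)$ gives $N(h)^2\le C_\alpha n^{1-\alpha}$. Since $|p(\theta)|\ge2n/\pi$ for $|\theta|\le1/n$,

$$N(\Sigma h)^2=\int_{-\pi}^{\pi}|p(\theta)|^2|\cot(\theta/2)|^\alpha\,d\theta\ge c'_\alpha n^{1+\alpha}.$$

Choose $\rho$ with $\delta\le1/2$. Then (13) gives $D^2\ge c_\alpha n^{2\alpha}$. Writing the system in an $N$-orthonormal basis proves (b). ∎

### A.6 Proof of Theorem 6.1

Put $R_w=Q_w^{-1}$. The storage inequality is equivalent to $A_xR_wA_x^*\preceq R_{wx}$, because both say that $\|R_{wx}^{-1/2}A_xR_w^{1/2}\|\le1$.

**Upper bound.** Define $R_\varnothing=I$ and $R_{wx}=I+A_xR_wA_x^*$. Then $I\preceq R_w\preceq(L+1)M^2I$ for words of length at most $L$. The matrices $(L+1)M^2R_w^{-1}$ form the required storage.

**Lower bound.** Any non-anticipative storage has $\kappa^{-1}I\preceq R_w\preceq I$. For the given pair and $x=\pm1$,

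$$(R_{wx})_{11}\ge(R_w)_{11}+x\operatorname{Re}(R_w)_{12}+\tfrac14(R_w)_{22}.$$

At each step, choose $x$ so that the middle term is nonnegative. The first diagonal entry starts at $1/\kappa$ or more and gains at least $1/(4\kappa)$ per step. After $L$ steps, $(1+L/4)/\kappa\le1$.

**Fixed schedules.** Both matrices are contractions for the $\ell^1$ norm. Theorem 5.1 therefore gives a storage with

$$\|h\|^2\le\|h\|_1^2\le h^*Q_kh\le9\|h\|_1^2\le18\|h\|^2.\qquad∎$$

### A.7 Proof of Corollary 7.1

**(a)** Fix $L$. Theorem 5.1 gives a storage $Q_0(\omega),\dots,Q_L(\omega)$, between $I$ and $\kappa_0I$, for the matrices $A(\omega),\dots,A(f^{L-1}\omega)$. The set of such storages is nonempty and compact, and has closed graph as a function of these matrices. The storage can therefore be selected measurably. Put

$$Q^L(\omega)=\frac1L\sum_{k=0}^{L-1}Q_k(f^{-k}\omega).$$

Since $A(\omega)^*Q_{k+1}(f^{-k}\omega)A(\omega)\preceq Q_k(f^{-k}\omega)$, we have

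$$A(\omega)^*Q^L(f\omega)A(\omega)\preceq Q^L(\omega)+\frac{\kappa_0M^2}{L}I.$$

Any weak-* cluster point of $Q^L$ in $L^\infty$ has the required properties. Constant and periodic systems correspond to a cyclic permutation $f$ of a finite set.

**(b)** Row-stochastic matrices act on $\mathbb R^n/\mathbb R\mathbf 1$, where they are contractions for the norm $\operatorname{osc}$. Apply Theorem 5.1 in dimension $n-1$ and pull the forms back to $\mathbb R^n$.

**(c)** Take a storage with $I\preceq Q_k\preceq\kappa_0I$, and let $V_k=h_k^*Q_kh_k$. Let $(\mathcal G_k)$ be the underlying filtration. The matrices $Q_k$ are deterministic, so the cross term has conditional mean zero and

$$\mathbb E[V_k\mid\mathcal G_{k-1}]\le V_{k-1}+\kappa_0\,\mathbb E\big[\|\xi_k\|^2\mid\mathcal G_{k-1}\big].$$

Let $\tau$ be the first $k$ with $\|h_k\|>\lambda$. Summing up to $\tau\wedge L$ gives

$$\lambda^2\Pr(\tau\le L)\le\mathbb EV_{\tau\wedge L}\le\kappa_0\sum_{k\le L}\mathbb E\|\xi_k\|^2.$$

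Let $L\to\infty$. ∎
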